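# Kendall curves and the axioms of mutual dependence, without shape conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AUK index measures the joint dependence of a $d$-dimensional random vector through the areas under its $2^d$ Kendall curves. Three of Rényi's axioms have been asserted for it only under conditions on the shape of these curves. We prove that the index always lies in $[0,1]$, and equals one exactly under monotone dependence. Among distributions with a density, it vanishes only under independence if and only if $d=2$; for $d\ge3$ this corrects an earlier claim. In every dimension, the $2^d$ curves together do characterize independence among such distributions, and one weighted area is enough. This area leads to an index that satisfies all eight axioms for all continuous random vectors and increases strictly with the correlation of an equicorrelated normal vector. We also show that the estimated areas are asymptotically normal under every distribution, and obtain consistent rank tests.

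## 1. Introduction and Literature Review

When several variables are recorded together, it is useful to have one number, supported by a picture, that says how far they are from mutual independence. Such a number can be interpreted only if we know its range and the distributions at the two ends of that range. In this paper we study these questions for indices built from Kendall plots.

Axioms for a measure of dependence were formulated by Rényi (1959) and modified by Schweizer and Wolff (1981), who also gave bivariate measures that satisfy them. The Kendall plot is due to Genest and Boies (2003). Vexler et al. (2019) drew it for the four reflections of a pair and combined the four areas under the curves into an index $I$. Afendras, Markatou and Vexler (2020), hereafter AMV, extended $I$ to dimension $d$. A later AUK test, based on the survival copula, is due to Afendras et al. (2025); we know that article only through the documentation of its R package.

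The main result of AMV, their Proposition 5.1, verifies the axioms for $I$. The bound $I\le1$ and the description of the case $I=1$ are obtained when two of the Kendall curves lie below the diagonal. The equivalence of $I=0$ and independence is asserted when one curve does not cross the diagonal. The argument for this last assertion identifies a copula from one Kendall function, although different copulas can have the same Kendall function (Nelsen et al., 2003).

A second line of work uses the $2\times2$ tables obtained by cutting the plane at the observations. Hoeffding (1948) showed that his functional of these tables detects all dependence in pairs with a density, and Yanagimoto (1970) found a singular pair that it misses. Thas and Ottoy (2004) averaged the Pearson statistics of the tables, and Heller et al. (2016) averaged their likelihood ratio statistics. Vexler et al. (2019) noticed that the sum of their four estimated areas has the form of a log-likelihood. Our treatment of independence connects the two lines of work.

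We make three contributions. First, we remove the shape condition from the two axioms that concern the upper end of the range of $I$. For the independence axiom, we show that a density suffices when $d=2$, and that the assertion of AMV is false for every $d\ge3$. The axiom is restored, for distributions with a density, by averaging $I$ over sub-vectors.

Second, we show that one weighted area $J$ between the Kendall curves and the diagonal characterizes independence among distributions with a density, in every dimension. A smoothing step then gives indices that satisfy all the axioms with no assumption beyond continuous marginals. The index $J$ also has the monotonicity in the normal model that AMV conjectured for $I$.

Third, we extend the limit theorem of AMV for the estimated area from the independence case to all distributions.

Section 2 fixes the notation and the axioms. Sections 3 and 4 treat dimension two and higher dimensions. The main result, Theorem 5.1, is in Section 5. Section 6 deals with estimation and testing, and Section 7 lists what remains open. The proofs are collected in the appendices.

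## 2. Motivation, Notation and Dependence Axioms

Let $d\ge2$, and let $\mathcal X_0^d$ be the class of random vectors in $\mathbb R^d$ with continuous marginal distribution functions. For $X\in\mathcal X_0^d$ with distribution function $F$ and marginals $F_i$, put $U_i=F_i(X_i)$, and let $C$ be the copula, that is, the distribution function of $U$.

Write $u^{(+)}=u$ and $u^{(-)}=1-u$. For $s\in\{-1,+1\}^d$ and $u\in[0,1]^d$ define
$$
p_s(u)=\mathbb P(s_iU_i\le s_iu_i\text{ for all }i),\qquad q_s(u)=\prod_{i=1}^d u_i^{(s_i)},\qquad T_s=p_s(U).
$$
Both $(p_s(u))_s$ and $(q_s(u))_s$ are probability vectors, and
$$
\sum_{s:\,s_i=\pm1}p_s(u)=u_i^{(\pm)}. \tag{2.1}
$$
The Kendall function of the reflected vector $(s_1X_1,\dots,s_dX_d)$ is $K_s(t)=\mathbb P(T_s\le t)$. Under independence, every $K_s$ equals the distribution function $K_\Pi$ of a product of $d$ independent uniform variables. This function and its derivative are
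$$
K_\Pi(t)=t\sum_{k=0}^{d-1}\frac{(-\ln t)^k}{k!},\qquad k_\Pi(t)=\frac{(-\ln t)^{d-1}}{(d-1)!}. \tag{2.2}
$$
The areas under the Kendall curves and the index of AMV are
$$
\mathrm{AUK}_s=\int_0^1K_s\,dK_\Pi=1-\mathbb E K_\Pi(T_s),\qquad
I=c_d\Big\{\sum_s(\mathrm{AUK}_s-\tfrac12)^2\Big\}^{1/2},
$$
where $c_d^{-2}=2^{d-2}-2^{1-d}+2^{1-2d}$.

We call $X$ *independent* if its components are mutually independent. We call it *monotone* if each component is almost surely a strictly monotone function of any other. Equivalently, for each $j$, either $U_j=U_1$ a.s. or $U_j=1-U_1$ a.s. In the numbering of AMV, the axioms for an index $\delta$ on a class of random vectors are as follows.

- $A_1$: $\delta$ is defined on the whole class.
- $A_2$: $\delta$ is invariant under permutations of the components.
- $A_3$: $0\le\delta\le1$.
- $A_4$: $\delta(X)=0$ exactly when $X$ is independent.
- $A_5$: $\delta(X)=1$ exactly when $X$ is monotone.
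- $A_6$: $\delta$ is invariant under strictly monotone transformations of the components.
- $A_7$: for a normal pair with correlation $\rho$, $\delta$ is a strictly increasing function of $|\rho|$.
- $A_8$: $\delta$ is continuous under weak convergence within the class.

AMV use two subclasses of $\mathcal X_0^d$. In $\mathcal X_1^d$, at least one difference $K_s-K_\Pi$ is everywhere nonnegative or everywhere nonpositive. In $\mathcal X_2^d\subset\mathcal X_1^d$, at least two of these differences are everywhere nonpositive. Their Proposition 5.1 asserts $A_4$ in $\mathcal X_1^d$, the axioms $A_3$ and $A_5$ in $\mathcal X_2^d$, and the other axioms in $\mathcal X_0^d$.

We shall use a class that does not refer to the curves:
$$
\mathcal X_3^d=\{X\in\mathcal X_0^d:\ \text{the law of }U\text{ has a density, or has support }[0,1]^d\}.
$$
It contains every $X$ with a Lebesgue density, and its defining property passes to sub-vectors.

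Our starting point is the following identity. Put $\ell(t)=-t\ln t$, with $\ell(0)=0$, and
$$
h(u)=C(u)-u_1\cdots u_d,\qquad H=\mathbb E\,h(U)^2,\qquad
\mathcal E=\mathbb E\sum_s p_s(U)\ln\frac{p_s(U)}{q_s(U)}.
$$
Here $H$ is Hoeffding's functional. The quantity $\mathcal E$ is the mean total correlation (Watanabe, 1960) of the table $(p_s(U))_s$.

**Proposition 2.1.** *For every $X\in\mathcal X_0^d$,*
$$
\mathcal E=\frac d2-\sum_s\mathbb E\,\ell(T_s)=\sum_s\int_0^1\{K_\Pi(t)-K_s(t)\}(1+\ln t)\,dt,
\qquad \mathcal E\ge2H. \tag{2.3}
$$

Thus $\mathcal E$, which is defined through the joint law of $U$ and the $T_s$, is determined by the Kendall functions alone.

## 3. The bivariate case

For $d=2$ we have $K_\Pi(t)=t+\ell(t)$. Since $\sum_sT_s=1$, identity (2.3) gives
$$
\sum_s\mathrm{AUK}_s=2+\mathcal E. \tag{3.1}
$$
So the total area is never smaller than its value under independence. By the Cauchy–Schwarz inequality, $I\ge c_2\mathcal E/2\ge c_2H$. In $\mathcal X_3^d$, the equality $H=0$ forces independence (Lemma A.1). We obtain the following result.

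**Proposition 3.1.** *If $d=2$, then $I\ge(8/5)^{1/2}H$ in $\mathcal X_0^2$, and $I$ satisfies $A_4$ in $\mathcal X_3^2$.*

The Kendall curves may cross the diagonal any number of times. Some assumption on the distribution is nevertheless needed.

*Example 3.1.* Yanagimoto (1970) constructed a dependent pair $(V_1,V_2)$ with uniform marginals and $H=0$. See also Even-Zohar (2020, Section 4), who uses random signs as we do now.

Let $X=(\sigma_1V_1,\sigma_2V_2)$, where the $\sigma_i$ are fair signs, independent of each other and of $V$. Then $X$ is dependent, because $|X_i|=V_i$. At almost every value $v$ of $V$,
$$
F(-v_1,-v_2)=\tfrac14(1-v_1)(1-v_2)=F_1(-v_1)F_2(-v_2).
$$
The function $|F-F_1F_2|$ is invariant under reflections, so $H(X)=0$. For $d=2$ we have $p_s-q_s=\pm h$, and hence $\mathcal E(X)=0$. The four areas are equal by symmetry, and (3.1) gives $I(X)=0$.

## 4. Extension to higher dimensions

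For $d\ge3$ the total area is no longer an entropy. It still detects dependence of the highest order. Write $X_B$ for the sub-vector indexed by $B\subset\{1,\dots,d\}$; the index $I(X_B)$ is computed in dimension $|B|$.

**Theorem 4.1.** *(a) Let $X\in\mathcal X_0^d$, and suppose that any $d-1$ of its components are independent. Then $\sum_s\mathrm{AUK}_s\ge2^{d-1}$, with equality if and only if $H=0$.*

*(b) A vector $X\in\mathcal X_3^d$ is independent if and only if $I(X_B)=0$ for all $B$ with $|B|\ge2$.*

The index of the full vector is not enough, even under the stronger shape condition.

**Theorem 4.2.** *For every $d\ge3$ there is a dependent vector $X$, whose copula has a smooth positive density on $[0,1]^d$, such that $I(X)=0$ and $K_s=K_\Pi$ for at least $2^{d-2}$ values of $s$.*

This vector belongs to $\mathcal X_2^d$. Hence Propositions 5.1(b) and 5.2(a) of AMV do not hold for any $d\ge3$.

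These results suggest two indices:
$$
\bar I(X)=\frac1{2^d-d-1}\sum_{|B|\ge2}I(X_B),\qquad
J(X)=\frac2{d-1}\sum_s\int_0^1\{K_\Pi(t)-K_s(t)\}(1+\ln t)\,dt .
$$
For $d=2$, $\bar I=I$. The index $J=2\mathcal E/(d-1)$ is computed from the same curves as $I$. Proposition 2.1 and Lemma A.1 give at once the next statement.

**Corollary 4.1.** *For $X\in\mathcal X_3^d$ the following are equivalent: (i) $X$ is independent; (ii) all $2^d$ Kendall curves coincide with the diagonal; (iii) $2^{-d}\sum_sK_s=K_\Pi$; (iv) $J(X)=0$.*

AMV standardize $I$ by matching it with the common correlation $\rho$ of an equicorrelated normal vector. This requires the index to increase with $\rho$, which they conjecture in their Remark 4.1. For $J$ we can prove a stronger property.

**Theorem 4.3.** *Let $X$ be normal with $\operatorname{Corr}(X_i,X_j)=\lambda_i\lambda_j$ for $i\ne j$, where $\lambda\in(0,1)^d$. Then $J(X)$ is strictly increasing in each $\lambda_i$. In particular, for every $d$, the value of $J$ at the equicorrelated normal law increases strictly and continuously from $0$ to $1$ as $\rho$ runs over $[0,1]$.*

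It remains to reach singular distributions such as that of Example 3.1. Let $N_i=\Phi^{-1}(U_i)$ be the normal scores, and let $\xi$ be a standard normal vector independent of $X$. For $\delta\in\{\bar I,J\}$ define
$$
X^{(r)}=rN+(1-r^2)^{1/2}\xi,\qquad \delta^\circ(X)=\sup_{0\le r\le1}\delta(X^{(r)}). \tag{4.1}
$$
Note that $\delta^\circ$ uses the Kendall curves of the noisy versions of $X$ as well as those of $X$.

## 5. The indices in view of the dependence axioms

We can now state the main result.

**Theorem 5.1.** *Let $d\ge2$.*

*(a) The index $I$ satisfies $A_1$–$A_3$ and $A_5$–$A_8$ in the whole of $\mathcal X_0^d$. So do $\bar I$ and $J$.*

*(b) The index $I$ satisfies $A_4$ in $\mathcal X_3^d$ if and only if $d=2$. The indices $\bar I$ and $J$ satisfy $A_4$ in $\mathcal X_3^d$ for every $d$.*

*(c) The indices $\bar I^\circ$ and $J^\circ$ satisfy all of $A_1$–$A_8$ in the whole of $\mathcal X_0^d$. Moreover, $J^\circ=J$ for the normal laws of Theorem 4.3.*

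For $I$, the new assertions in (a) are $A_3$ and $A_5$. Table 5.1 compares the theorem with the earlier statement.

**Table 5.1.** Classes in which the axioms hold.

| Index | $A_3$, $A_5$ | $A_4$ | Increasing in $\rho$ for all $d$ |
|---|---|---|---|
| $I$, as stated by AMV | $\mathcal X_2^d$ | $\mathcal X_1^d$ (false for $d\ge3$) | conjectured |
| $I$ | $\mathcal X_0^d$ | $\mathcal X_3^d$, only for $d=2$ | open |
| $\bar I$ | $\mathcal X_0^d$ | $\mathcal X_3^d$ | open |
| $J$ | $\mathcal X_0^d$ | $\mathcal X_3^d$ | yes |
| $J^\circ$ | $\mathcal X_0^d$ | $\mathcal X_0^d$ | yes |

*Remark 5.1.* AMV also consider a second list of axioms, which includes invariance under all similarities of $\mathbb R^d$. No index on $\mathcal X_0^d$ has this invariance together with $A_4$, because a rotation can make independent normal components with unequal variances dependent. We therefore use only the list $A_1$–$A_8$.

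## 6. Estimating the areas and testing mutual independence

Let $X^1,\dots,X^n$ be a random sample from $F$, with $n\ge2$. With inequalities read componentwise, put
$$
\hat T_i=\frac1n\#\{j:X^j\le X^i\},\qquad \tilde T_i=\frac1{n-1}\#\{j\ne i:X^j\le X^i\}.
$$
Let $\hat T_{is}$ and $\tilde T_{is}$ be the same quantities for the sample reflected by $s$. The estimator of AMV and our estimator of $J$ are
$$
\widehat{\mathrm{AUK}}_s=1-\frac1n\sum_iK_\Pi(\hat T_{is}),\qquad
\hat J_n=\frac1{d-1}\Big\{d-\frac2n\sum_i\sum_s\ell(\tilde T_{is})\Big\}.
$$

AMV derive a normal limit under independence from the Kendall process of Barbe et al. (1996), whose regularity conditions can fail for other laws. For smooth Lipschitz functions of the $\hat T_i$, van der Vaart and Wellner (2007) need no regularity of $F$. The functions $K_\Pi$ and $\ell$ are not Lipschitz, but both satisfy the assumption of the next theorem.

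**Theorem 6.1.** *Let $g$ be continuous on $[0,1]$ and twice continuously differentiable on $(0,1]$, with $|g'(t)|\le Lt^{-1/4}$ and $|g''(t)|\le Lt^{-5/4}$. Put $\gamma=\mathbb E\,g(F(X))$ and*
$$
\psi(y)=g(F(y))-\gamma+\int_{\{F>0\}}g'(F(x))\{\mathbf 1_{\{y\le x\}}-F(x)\}\,dF(x).
$$
*Then, for every $F$, the variable $\psi(X)$ is centered and square integrable, and*
$$
\mathbb E\Big|\frac1n\sum_ig(\hat T_i)-\gamma-\frac1n\sum_i\psi(X^i)\Big|\le cLn^{-3/4},
$$
*where $c$ is an absolute constant. The same bound holds with $\tilde T_i$ in place of $\hat T_i$.*

By the central limit theorem, the variables $\sqrt n(\widehat{\mathrm{AUK}}_s-\mathrm{AUK}_s)$ and $\sqrt n(\hat J_n-J)$ therefore have a joint centered normal limit, possibly degenerate, for every $X\in\mathcal X_0^d$.

The test of AMV rejects independence for large values of $\sqrt n\,|\widehat{\mathrm{AUK}}_s-\frac12|$, with $s=(1,\dots,1)$. At the distribution of Theorem 4.2 the signed statistic has a centered normal limit, so the power does not tend to one.

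Consider instead $\hat J_n$, and the value $\hat J_n^\circ$ of $J^\circ$ at the empirical checkerboard copula. This copula spreads mass $1/n$ uniformly over each cell of side $1/n$ occupied by a normalized rank vector. Both statistics depend only on the ranks, so their null distributions depend only on $n$ and $d$.

**Corollary 6.1.** *Let $0<\alpha<1$, and reject independence when the statistic exceeds the $(1-\alpha)$-quantile of its null distribution. Both tests have level at most $\alpha$ for every $n$. The test based on $\hat J_n$ is consistent against every dependent $X\in\mathcal X_3^d$. The test based on $\hat J_n^\circ$ is consistent against every dependent $X\in\mathcal X_0^d$.*

For $d=2$, the statistic $\hat J_n$ is an affine function of the summed likelihood ratio statistic $S^{DDP}_{2\times2}$ of Heller et al. (2016). They prove its consistency when the density exhibits dependence at a point of continuity.

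## 7. Concluding Remarks and Discussion

No inspection of the Kendall curves is needed to know that $I\le1$, or what the value one means. The value zero needs more care. In dimension three or more, $I$ should be read together with the indices of the sub-vectors, or replaced by $J$.

Three questions are not settled here.

1. We prove monotonicity in the equicorrelated normal model for $J$ and $J^\circ$. The conjecture of AMV for $I$ itself remains open for $d\ge3$.
2. We do not know whether $I$ satisfies $A_4$ in $\mathcal X_1^2\setminus\mathcal X_3^2$.
3. We do not know whether (ii) implies (i) in Corollary 4.1 outside $\mathcal X_3^d$. Example 3.1 shows that (iv) does not.

## Appendix A. Useful results

The first lemma is a $d$-dimensional form of Theorem 3.1 of Hoeffding (1948).

**Lemma A.1.** *If $X\in\mathcal X_3^d$ and $H=0$, then $X$ is independent.*

*Proof.* The continuous function $h$ vanishes on the support of $U$. This settles the case of full support.

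Now let $U$ have a density $c$. The set $E=\{u\in(0,1)^d:c(u)>0,\ h(u)=0\}$ differs from $\{c>0\}$ by a null set. Let $u\in E$ be a density point of $E$ and a Lebesgue point of $c$. The set of $w\in u+[0,r]^d$ for which some vertex of $w+[0,r]^d$ lies outside $E$ has measure $o(r^d)$ as $r\to0$.

Hence, for small $r$, there is a cube of side $r$ inside $u+[0,2r]^d$ with all its vertices in $E$. By inclusion–exclusion, the integral of $c$ over this cube is $r^d$. Letting $r\to0$ gives $c(u)=1$. Thus $c\in\{0,1\}$ almost everywhere. Since $c$ integrates to one, $c=1$ almost everywhere. ∎

**Lemma A.2.** *Let $g$ be continuous and strictly concave on $[0,1]$, with $g(0)=0$. For every $X\in\mathcal X_0^d$,*
$$
\sum_s\mathbb E\,g(T_s)\ge2\int_0^1g(t)\,dt,
$$
*with equality if and only if $X$ is monotone.*

*Proof.* We have $g(x)+g(y)>g(x+y)$ whenever $x,y>0$ and $x+y\le1$. By (2.1) with $i=1$,
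$$
\sum_sg(T_s)\ge g(U_1)+g(1-U_1),
$$
and the inequality follows on taking expectations. Equality holds if and only if, almost surely, each of the two families $\{T_s:s_1=1\}$ and $\{T_s:s_1=-1\}$ has only one nonzero member. Monotone vectors have this property.

Conversely, assume the property. Fix $j\ge2$, and let $C_j$ be the copula of $(U_1,U_j)$. Almost surely,
$$
C_j(U_1,U_j)\in\{0,U_1\},\qquad U_j-C_j(U_1,U_j)\in\{0,1-U_1\}.
$$
Since $0<U_j<1$, almost surely one of two cases occurs:

- $U_j=U_1$ and $C_j(U_1,U_1)=U_1$;
- $U_j=1-U_1$ and $C_j(U_1,1-U_1)=0$.

Suppose both have positive probability. Then there are $a,b\in(0,1)$ with $C_j(a,a)=a$ and $C_j(b,1-b)=0$. The event $U_1<\min(a,1-a,b,1-b)$ has positive probability, and on it these two equalities force $1-b<U_j\le a$ almost surely. But on this event $U_1<1-b$ and $1-U_1>a$, so neither case occurs. This is a contradiction, so one case has probability one. ∎

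## Appendix B. Proofs of the main results

### Proof of Proposition 2.1

By (2.1), for $u\in(0,1)^d$,
$$
-\sum_sp_s(u)\ln q_s(u)=\sum_{i=1}^d\{\ell(u_i)+\ell(1-u_i)\}.
$$
Each $U_i$ is uniform and $\int_0^1\ell=1/4$. So the right side, evaluated at $U$, has mean $d/2$ for every copula. This gives the first equality.

Integration by parts gives $\mathbb E\,\ell(T_s)=\int_0^1K_s(t)(1+\ln t)\,dt$. Under independence $\mathcal E=0$, so that $2^d\int_0^1K_\Pi(t)(1+\ln t)\,dt=d/2$. The second equality follows.

Finally, the total variation distance between $(p_s(u))_s$ and $(q_s(u))_s$ is at least $|h(u)|$. Pinsker's inequality gives $\mathcal E\ge2H$. ∎

### Proof of Theorem 4.1

(a) Fix $u\in(0,1)^d$, and put $\chi(s)=s_1\cdots s_d$. If $s$ and $s'$ differ in one coordinate, the hypothesis gives $p_s+p_{s'}=q_s+q_{s'}$. Therefore
$$
p_s(u)=q_s(u)+\chi(s)h(u).
$$
Expand (2.2) by the multinomial theorem, and write $\bar u_i=1-u_i$. This gives
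$$
\sum_s\chi(s)k_\Pi(q_s)=\sum_{k_1+\dots+k_d=d-1}\ \prod_{i=1}^d\frac{(-\ln u_i)^{k_i}-(-\ln\bar u_i)^{k_i}}{k_i!}, \tag{B.1}
$$
$$
\sum_sK_\Pi(q_s)=\sum_{k_1+\dots+k_d\le d-1}\ \prod_{i=1}^d\frac{u_i(-\ln u_i)^{k_i}+\bar u_i(-\ln\bar u_i)^{k_i}}{k_i!}. \tag{B.2}
$$
In every term some $k_i$ is zero. Thus (B.1) vanishes, and each term of (B.2) is a bounded function of at most $d-1$ coordinates. By the hypothesis, $\mathbb E\sum_sK_\Pi(q_s(U))$ has the same value as under independence, namely $2^{d-1}$.

The function $K_\Pi$ is strictly concave. Its tangents at the points $q_s$ give
$$
\sum_sK_\Pi(p_s)\le\sum_sK_\Pi(q_s)+h\sum_s\chi(s)k_\Pi(q_s)=\sum_sK_\Pi(q_s),
$$
with equality if and only if $h(u)=0$. Evaluate at $U$ and take expectations.

(b) Independence clearly gives $I(X_B)=0$ for all $B$. If $X$ is dependent, choose a minimal $B$ for which $X_B$ is dependent. Then $|B|\ge2$, part (a) applies to $X_B$, and $H(X_B)>0$ by Lemma A.1. The average area of $X_B$ exceeds $1/2$, so $I(X_B)>0$. ∎

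### Proof of Theorem 4.2

We append $d-2$ independent uniform components to a suitable pair.

*Step 1: reduction to a pair.* For a vector of this form, $T_s$ is the product of the variable $T_{s_1s_2}$ of the pair and an independent factor. This factor is distributed as a product $W$ of $d-2$ independent uniform variables. Hence
$$
1-\mathrm{AUK}_s=\mathbb E\,\phi(T_{s_1s_2}),\qquad \phi(t)=\mathbb E K_\Pi(tW)=tQ(\ln t),
$$
where $Q$ is a polynomial of degree exactly $d-1$.

It suffices to find a dependent pair, with a smooth positive copula density, such that $K_{++}(t)=t-t\ln t$ and $\mathbb E\,\phi(T_s)=1/2$ for $s\in\{+-,\,-+,\,--\}$. Indeed, the first condition gives $K_s=K_\Pi$ for the $2^{d-2}$ reflections of the full vector with $s_1=s_2=1$. In the rest of the proof, $s$, $p_s$ and $q_s$ refer to the pair.

*Step 2: copulas with a fixed Kendall function.* Let $\mathcal V$ be a finite-dimensional subspace of $C_c^\infty((0,1)^2)$. Its members are supported in $(\varepsilon,1-\varepsilon)^2$ for some $\varepsilon>0$. For $\omega\in\mathcal V$, set
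$$
b(t,u)=(u\,\partial_u\omega-\omega)(u,v)\big|_{v=t/u}\qquad(0<t<u<1),
$$
and set $b=0$ elsewhere. Put $G(t,u)=t/u+\partial_ub(t,u)$. Define $C_\omega$ on $(0,1]\times[0,1]$ by the ordinary differential equation
$$
\partial_uC_\omega(u,v)=G(C_\omega(u,v),u),\qquad C_\omega(1,v)=v. \tag{B.3}
$$
The function $G$ is smooth, and is Lipschitz in $t$ uniformly for $u$ away from zero. So the solution exists and is smooth in $(\omega,u,v)$.

By uniqueness, $C_\omega(u,0)=0$ and $C_\omega(u,1)=u$. For $u\le\varepsilon$ we have $C_\omega(u,v)=uC_\omega(\varepsilon,v)/\varepsilon$, so $C_\omega$ extends smoothly to $u=0$, where it vanishes. Differentiating (B.3) in $v$ gives
$$
\partial_vC_\omega=\exp\Big\{-\int_u^1\partial_tG(C_\omega(w,v),w)\,dw\Big\}>0,\qquad
c_\omega:=\partial_u\partial_vC_\omega=\partial_tG(C_\omega,u)\,\partial_vC_\omega .
$$
For $\omega$ near zero, $\partial_tG=1/u+\partial_t\partial_ub>0$. Also, $c_\omega$ does not depend on $u$ for $u\le\varepsilon$. Thus $C_\omega$ is a copula whose density is smooth and positive on the closed square.

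If $C_\omega(u,v)=uv$ identically, then $\partial_ub=0$, and so $b=0$. Then $\omega/u$ does not depend on $u$, and so $\omega=0$. Hence every small $\omega\ne0$ gives a dependent pair.

We compute $K_{++}$ by conditioning on the first coordinate, as in Genest and Rivest (2001). The map $v\mapsto C_\omega(u,v)$ is an increasing bijection from $[0,1]$ onto $[0,u]$, and $\mathbb P(U_2\le v\mid U_1=u)=\partial_uC_\omega(u,v)$. By (B.3), $\mathbb P(T_{++}\le t\mid U_1=u)=G(t,u)$ for $t\le u$. Therefore
$$
K_{++}(t)=t+\int_t^1G(t,u)\,du=t-t\ln t+b(t,1)-b(t,t)=t-t\ln t .
$$

*Step 3: linearization of the other three areas.* Put $\Psi_s(\omega)=\iint\phi(p_s)\,c_\omega\,du\,dv$, where $p_s=q_s+s_1s_2(C_\omega-uv)$. Then $\Psi_s(0)=1/2$.

The ratio $p_s/q_s$ is the average of $c_\omega$ over a rectangle. It is therefore positive and smooth in $(\omega,u,v)$, up to the boundary of the square. Since $\phi(t)$ and $t\phi'(t)$ are bounded, $\Psi_s$ is continuously differentiable near zero.

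Let $\mathcal L=u\partial_u-v\partial_v$, and let $\dot C$ be the derivative of $C_{\tau\omega}$ at $\tau=0$. From (B.3),
$$
(u\partial_u-1)\dot C=\mathcal L(u\partial_u-1)\omega,\qquad \dot C(1,v)=0.
$$
The two operators commute, so $\dot C=\mathcal L\omega$, which has compact support in the open square.

Now $\partial_u\partial_v\phi(q_s)=s_1s_2\{\phi'(q_s)+q_s\phi''(q_s)\}$. Also, $2\phi'(t)+t\phi''(t)=P(\ln t)$, where $P=2Q+3Q'+Q''$ has degree $d-1$. Integration by parts gives
$$
\Psi_s'(0)\omega=s_1s_2\iint\dot C\,P(\ln q_s)\,du\,dv=-s_1s_2\iint\omega\,\mathcal L\{P(\ln q_s)\}\,du\,dv. \tag{B.4}
$$

*Step 4: the three functionals (B.4) are linearly independent on $C_c^\infty((0,1)^2)$.* Write $\bar u=1-u$ and $\bar v=1-v$. A linear relation between them gives constants $a_1,a_2,a_3$ such that, on $(0,1)^2$,
$$
\frac{a_1}{\bar v}P'(\ln u+\ln\bar v)-\frac{a_2}{\bar u}P'(\ln\bar u+\ln v)
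+a_3\Big(\frac1{\bar v}-\frac1{\bar u}\Big)P'(\ln\bar u+\ln\bar v)=0 .
$$
Fix $u\ne1/2$, multiply by $\bar v=e^y$, and let $y\to-\infty$. The polynomial $a_1P'(y+\ln u)+a_3P'(y+\ln\bar u)$ tends to zero, so it vanishes identically.

Since $d\ge3$, the polynomial $P'$ is not constant, and two different translates of it are linearly independent. Hence $a_1=a_3=0$, and then $a_2=0$.

Choose $\mathcal V$ of dimension four so that the three functionals remain independent on it. By the implicit function theorem, the equations $\Psi_{+-}=\Psi_{-+}=\Psi_{--}=1/2$ define a curve through zero in $\mathcal V$. Any sufficiently small nonzero point of this curve gives the required pair. ∎

### Proof of Theorem 4.3

Write $X_i=\lambda_i\zeta+(1-\lambda_i^2)^{1/2}\xi_i$, with independent standard normal variables $\zeta,\xi_1,\dots,\xi_d$. Let $f$ be the density of $X$. For $j\notin B$,
$$
\mathbb E(X_j\mid X_B)=\lambda_j\Big(1+\sum_{k\in B}\frac{\lambda_k^2}{1-\lambda_k^2}\Big)^{-1}\sum_{k\in B}\frac{\lambda_k}{1-\lambda_k^2}X_k. \tag{B.5}
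$$
Thus all regression coefficients are positive. By symmetry, it suffices to show that $\partial J/\partial\lambda_1>0$.

*Step 1: a shear increases $\lambda_1$.* Let $m(X)=\sum_{j\ge2}\beta_jX_j=\mathbb E(X_1\mid X_2,\dots,X_d)$, and let $\nu\in(0,1)$ be its variance. Replace $X_1$ by $X_1+\eta\,m(X)$. The new vector has correlations of the same form, with $\lambda_2,\dots,\lambda_d$ unchanged and
$$
\lambda_1(\eta)=\lambda_1(1+\eta)\{1+(2\eta+\eta^2)\nu\}^{-1/2},\qquad \lambda_1'(0)=\lambda_1(1-\nu)>0.
$$
Let $\mathcal E(\eta)$ be the value of $\mathcal E$ for this vector. We must show that $\mathcal E'(0)>0$.

*Step 2: differentiation.* The variables $T_s$ of the new vector are $\pi_s(X,\eta)$, where $\pi_s(x,\eta)$ is the integral of $f(x-z)$ over the cone
$$
\{z:\ s_1(z_1+\eta\,m(z))\ge0,\ \ s_kz_k\ge0\text{ for }k\ge2\}.
$$
We have
$$
\partial_\eta\pi_s(x,\eta)=s_1\int_{\{s_kz_k\ge0,\ k\ge2\}}m(z)\,f(x_1+\eta\,m(z),x_2-z_2,\dots,x_d-z_d)\,dz_2\cdots dz_d .
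$$
The density $f$ is at most a constant times the marginal density of the last $d-1$ coordinates. Hence $|\partial_\eta\pi_s|=O(1+\|x\|)$. For small $|\eta|$ each cone contains a fixed ball, so $|\ln\pi_s|=O(1+\|x\|^2)$. Both bounds are uniform in small $\eta$.

We may therefore differentiate $\mathcal E(\eta)=d/2+\sum_s\mathbb E(\pi_s\ln\pi_s)$ under the expectation. Pair the terms that differ only in $s_1$, and write $y=(0,y_2,\dots,y_d)$ and $\sigma=(\operatorname{sgn}y_2,\dots,\operatorname{sgn}y_d)$. This gives
$$
\mathcal E'(0)=\iint m(y)\ln\frac{\pi_{(+,\sigma)}(x,0)}{\pi_{(-,\sigma)}(x,0)}\,f(x)f(x-y)\,dx\,dy_2\cdots dy_d. \tag{B.6}
$$

Let $X'$ be an independent copy of $X$. Then $M=(X+X')/2$ and $Z=X-X'$ are independent, and their densities satisfy $f(x)f(x-z)=f_M(x-z/2)f_Z(z)$. Let $Y$ be independent of $M$, with the conditional law of $Z$ given $Z_1=0$.

Take a further copy $X''$ of $X$, independent of $(M,Y)$, and define the events
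$$
E_1=\{X_1''\le M_1\},\qquad
E_k=\begin{cases}\{X_k''\le M_k+Y_k/2\},&Y_k>0,\\ \{X_k''>M_k+Y_k/2\},&Y_k\le0,\end{cases}\qquad k\ge2.
$$
For $B\subset\{2,\dots,d\}$ put
$$
L_B=\operatorname{logit}\,\mathbb P\Big(E_1\,\Big|\,\bigcap_{k\in B}E_k;\ M,Y\Big),\qquad \operatorname{logit}p=\ln\frac p{1-p}.
$$
The variable $L_B$ is a function of $(M,Y_B)$. As above, it is $O(1+\|M\|^2+\|Y\|^2)$, so all expectations below are finite. Equation (B.6) becomes
$$
\mathcal E'(0)=f_{Z_1}(0)\sum_{j\ge2}\beta_j\,\mathbb E\big(Y_jL_{\{2,\dots,d\}}\big). \tag{B.7}
$$

*Step 3: removing one condition.* We claim that
$$
Y_j(L_B-L_{B\setminus\{j\}})>0\quad\text{a.s., for }j\in B. \tag{B.8}
$$
Fix $(M,Y)$ with $Y_j\ne0$. The events $E_k$ are conditionally independent given the common factor $\zeta''$ of $X''$. Conditioning on the $E_k$ with $k\in B\setminus\{j\}$ only replaces the law of $\zeta''$ by another law with a positive density.

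The function $\mathbb P(E_1\mid\zeta'')$ is strictly decreasing in $\zeta''$. The function $\mathbb P(E_j\mid\zeta'')$ is strictly decreasing if $Y_j>0$, and strictly increasing if $Y_j<0$. By Chebyshev's covariance inequality, further conditioning on $E_j$ strictly raises the probability of $E_1$ in the first case and strictly lowers it in the second. This proves (B.8).

*Step 4: induction.* We show by induction on $|B|$ that $\mathbb E(Y_jL_B)\ge0$ for all $j\ge2$, with strict inequality if $j\in B$.

For $B=\emptyset$ the expectation is zero, because $Y$ is centered and independent of $M$. Now let $B\ne\emptyset$. For $j\in B$, (B.8) and the induction hypothesis give
$$
\mathbb E(Y_jL_B)>\mathbb E(Y_jL_{B\setminus\{j\}})\ge0 .
$$
For $j\notin B$, note that $Z$ is distributed as $\sqrt2X$. Applying (B.5) to $B\cup\{1\}$ and setting $Z_1=0$, we get $\mathbb E(Y_j\mid M,Y_B)=\sum_{k\in B}\alpha_kY_k$ with all $\alpha_k>0$. Hence
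$$
\mathbb E(Y_jL_B)=\sum_{k\in B}\alpha_k\,\mathbb E(Y_kL_B)\ge0 .
$$
This completes the induction, and (B.7) is positive.

For the equicorrelated law take $\lambda_i=\sqrt\rho$. Then $J$ is strictly increasing for $\rho\in(0,1)$. Its values at $\rho=0$ and $\rho=1$ are $0$ and $1$, by (2.3) and Lemma A.2. Continuity on $[0,1]$ is a case of $A_8$, which is proved below without use of the present theorem. ∎

### Proof of Theorem 5.1

(a) Axiom $A_1$ is clear. Permutations and strictly monotone transformations of the components only permute the variables $T_s$, which gives $A_2$ and $A_6$.

For $A_8$ we argue as AMV do. If $X_n$ converges weakly to $X$ in $\mathcal X_0^d$, the distribution functions of the reflected vectors converge uniformly, by Pólya's theorem. Hence each $T_s$ converges in law. The same holds for sub-vectors, and $K_\Pi$ and $\ell$ are bounded and continuous.

We turn to $A_3$ and $A_5$ for $I$. Put $a_s=\mathbb E K_\Pi(T_s)\ge0$. Since $T_s\le U_1^{(s_1)}$,
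$$
a_s\le\int_0^1K_\Pi(t)\,dt=1-2^{-d}.
$$
Lemma A.2 gives $\sum_sa_s\ge2(1-2^{-d})$. Therefore
$$
\sum_s(a_s-\tfrac12)^2=2^{d-2}-\sum_sa_s(1-a_s)\le2^{d-2}-2^{-d}\sum_sa_s\le2^{d-2}-2^{1-d}(1-2^{-d})=c_d^{-2}.
$$
Thus $I\le1$. If $I=1$, equality holds in Lemma A.2, so $X$ is monotone. If $X$ is monotone, two of the $a_s$ equal $1-2^{-d}$ and the others vanish, so $I=1$.

The same two axioms follow for $\bar I$ by averaging. For $J$, Proposition 2.1 and Lemma A.2 with $g=\ell$ give $0\le\mathcal E\le(d-1)/2$. Equality on the right holds exactly for monotone vectors.

Axiom $A_7$ for $J$ follows from Theorem 4.3 and $A_6$. For $I=\bar I$ in dimension two, we give the ordering argument that Vexler et al. (2019) draw from Schriever (1987). For $0\le\rho<1$, the normal pair has the copula of $(\zeta,\theta\zeta+\xi)$, where $\zeta,\xi$ are independent standard normal variables and $\theta=\rho(1-\rho^2)^{-1/2}$. With primes denoting independent copies,
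$$
T_s=\mathbb P\{s_1(\zeta-\zeta')\ge0,\ \ s_2(\xi-\xi')+s_1s_2\theta|\zeta-\zeta'|\ge0\mid\zeta,\xi\}.
$$
This is strictly increasing in $\theta$ if $s_1s_2=1$, and strictly decreasing otherwise. So each area moves strictly away from $1/2$ as $\rho$ increases. Axioms $A_6$ and $A_8$ cover the remaining values of $\rho$.

(b) This follows from Proposition 3.1, Theorem 4.2, Theorem 4.1(b) and Corollary 4.1.

(c) Let $\delta\in\{\bar I,J\}$. Each $X^{(r)}$ has standard normal marginals. Axioms $A_1$–$A_3$ pass directly to $\delta^\circ$. A strictly monotone transformation of a component at most changes the sign of $N_i$, and the noise is symmetric, so $A_6$ holds.

Suppose that $X_n$ converges weakly to $X$ in $\mathcal X_0^d$, and that $r_n\to r$. The marginal distribution functions converge uniformly, so the normal scores converge in law. Hence $X_n^{(r_n)}$ converges weakly to $X^{(r)}$, and $\delta(X_n^{(r_n)})\to\delta(X^{(r)})$ by (a). It follows that $r\mapsto\delta(X^{(r)})$ is continuous, and that $\delta(X_n^{(r)})\to\delta(X^{(r)})$ uniformly on $[0,1]$. This proves $A_8$, and shows that the supremum in (4.1) is attained.

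For $r<1$ the vector $X^{(r)}$ has a density, so it is not monotone and $\delta(X^{(r)})<1$. Hence $\delta^\circ(X)=1$ if and only if $\delta(X^{(1)})=1$. As $\delta(X^{(1)})=\delta(X)$, this proves $A_5$.

If $X$ is independent, so is every $X^{(r)}$, and $\delta^\circ(X)=0$. Conversely, let $\delta^\circ(X)=0$. The vector $X^{(1/2)}$ has a density, so it is independent by (b). Its marginals are standard normal, and thus
$$
\mathbb E\exp(\mathrm i\,t^TN/2)\,\exp(-3\|t\|^2/8)=\exp(-\|t\|^2/2),\qquad t\in\mathbb R^d.
$$
Hence $N$ is a standard normal vector, and $X$ is independent. This proves $A_4$.

Finally, if $X$ is normal, then $X^{(r)}$ is normal with all correlations multiplied by $r^2$. By $A_7$ for $\delta$, we have $\delta^\circ=\delta$ on normal pairs, which gives $A_7$ for $\delta^\circ$. In the same way, Theorem 4.3 gives $J^\circ=J$ for the laws considered there. ∎

### Proof of Theorem 6.1

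The bound on $g'$ gives $|g(y)-g(t)|\le\frac43L|y-t|^{3/4}$. Since $|\hat T_i-\tilde T_i|\le1/n$, it suffices to treat $\tilde T_i$.

Put $t_i=F(X^i)$. Given $X^i$, the variable $(n-1)\tilde T_i$ is binomial with parameters $n-1$ and $t_i$. Set $g'(0)=0$ and
$$
R_i=g(\tilde T_i)-g(t_i)-g'(t_i)(\tilde T_i-t_i).
$$
If $t_i=0$, then $R_i=0$ almost surely. If $t_i>0$, Taylor's formula and the inequality $t_i+w(\tilde T_i-t_i)\ge(1-w)t_i$ give
$$
|R_i|\le L(\tilde T_i-t_i)^2\int_0^1(1-w)\{(1-w)t_i\}^{-5/4}dw=\tfrac43Lt_i^{-5/4}(\tilde T_i-t_i)^2 .
$$
Hence $\mathbb E(|R_i|\mid X^i)\le\frac43Lt_i^{-1/4}/(n-1)$.

We also have $\mathbb E(|\tilde T_i-t_i|\mid X^i)\le2t_i$. By Jensen's inequality,
$$
\mathbb E(|R_i|\mid X^i)\le\tfrac43L(2t_i)^{3/4}+2Lt_i^{3/4}.
$$
Use the first bound for $t_i\ge1/n$ and the second for $t_i<1/n$. This gives $\mathbb E|R_i|\le5Ln^{-3/4}$.

Let $\kappa(x,y)=g'(F(x))\{\mathbf 1_{\{y\le x\}}-F(x)\}$. Then $\mathbb E\,\kappa(x,X)=0$, and
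$$
\mathbb E\,\kappa(X^1,X^2)^2\le\mathbb E\{g'(t_1)^2t_1\}\le L^2 .
$$
So $\kappa_1(y)=\mathbb E\,\kappa(X,y)$ is centered and square integrable, and so is $\psi=g\circ F-\gamma+\kappa_1$. With $\kappa_0(x,y)=\kappa(x,y)-\kappa_1(y)$,
$$
\frac1n\sum_ig(\tilde T_i)-\gamma=\frac1n\sum_i\psi(X^i)+\frac1{n(n-1)}\sum_{i\ne j}\kappa_0(X^i,X^j)+\frac1n\sum_iR_i .
$$
The kernel $\kappa_0$ has mean zero in each argument. Hence the middle term has second moment at most $2L^2/\{n(n-1)\}$, and the result follows. ∎

### Proof of Corollary 6.1

The statement on the level holds by construction. By Theorem 6.1, $\hat J_n\to J$ in probability. The empirical checkerboard copula converges uniformly to $C$ almost surely, by the Glivenko–Cantelli theorem. So $\hat J_n^\circ\to J^\circ$ almost surely, by $A_8$.

Under independence both limits are zero, so the critical values tend to zero. Under the stated alternatives the limits are positive, by Theorem 5.1. ∎
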